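# LOWER BOUNDS FOR BANDWIDTH SELECTION IN FOURIER SERIES MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tenreiro's Fourier series based selectors estimate the usual asymptotic approximation to the MISE-optimal bandwidth at the relative rate $n^{-1/2}$ for smooth non-uniform densities on an interval with periodic boundary conditions. We show that no selector achieves this rate, uniformly in the density, for the optimal bandwidth itself, even over trigonometric polynomials of degree one. We consider the kernel estimator without boundary correction, with a bounded symmetric nonnegative kernel having seven finite moments. The minimax relative rate is $n^{-11/40}$ over trigonometric polynomial densities of bounded degree. Over sufficiently large periodic Lipschitz balls of order $\nu>9/4$, its exponent is $\min\{4(\nu-2)/(4\nu+1),\,(7\nu-3)/(20\nu+10),\,11/40\}$. In the polynomial model we also obtain local rates, and we prove that a selector based on the first $M$ empirical Fourier coefficients can be minimax only if $M$ is at least of order $n^{3/20}$.

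**Keywords:** Kernel density estimation, bandwidth selection, Fourier series, minimax lower bounds.

**AMS Subject Classification:** 62G07, 62G20.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ with density $f$, the Parzen–Rosenblatt estimator is
$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$
Throughout, $K$ is a bounded symmetric probability density with $\int|u|^7K(u)\,du<\infty$. The target of bandwidth selection is a minimizer $h_0=h_0(f)$ of
$$\mathrm{MISE}(f;n,h)=\mathrm E\int_{\mathbb R}(f_n-f)^2 .$$
Our results hold for any choice of minimizer. Plug-in methods usually replace $h_0$ by
$$h_1=\{R/(n\mu_2^2\psi)\}^{1/5},\qquad R=\int K^2,\quad \mu_2=\int u^2K(u)\,du,\quad \psi=\int (f'')^2 .$$

Tenreiro [11] estimates $\psi$ by a truncated Fourier series when $f$ is supported on a known interval, here $[0,1]$, and its derivatives agree at the two endpoints (see also [12]). The integral defining $\psi$ is then taken over $[0,1]$. His reference family $\mathcal F_N$ consists of the densities that are trigonometric polynomials of degree $N$. His Theorem 1 gives $\hat h/h_1-1=O_p(n^{-1/2})$ on these families and on Lipschitz classes of order $\nu>5$, using $O(n^{1/10})$ Fourier terms. Since $h_1$ only stands in for $h_0$, we ask how much of this can be obtained for $h_0$.

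Two situations are well understood. For densities that are smooth enough on the whole line, $h_0$ can be estimated at the rate $n^{-1/2}$ (Hall *et al.* [7]). This rate is optimal (Hall and Marron [6]) and the best constant is known (Fan and Marron [5]). For a fixed density with jumps, $h_0$ has order $n^{-1/2}$ instead of $n^{-1/5}$ (van Eeden [13], Cline and Hart [3]), and cross-validation in nonsmooth cases was studied by van Es [14]. The models of [11] contain densities with and without jumps, because the common endpoint value $f(0)=f(1)$ may or may not vanish. To our knowledge, the accuracy attainable in the transition between the two cases has not been determined.

We show that this transition is much harder than either case. In the parametric reference model the minimax rate for $h_0$ is $n^{-11/40}$. Moreover, although the model is parametrized by finitely many Fourier coefficients, their empirical versions lose a power of $n$. Any fixed number of them gives at best $n^{-1/5}$, and the $O(n^{1/10})$ coefficients allowed in [11] give at best $n^{-1/4}$.

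Two ingredients have close precedents. The exponent $4(\nu-2)/(4\nu+1)$, and the construction that proves it optimal, come from the estimation of $\psi$ (Bickel and Ritov [2], Laurent [9]; see also [6]). That a density can be estimated more accurately where it is small is the theme of Patschkowski and Rohde [10].

Section 2 gives the minimax rates and a selector that attains them. Section 3 gives local rates in the reference model, and Section 4 treats selectors that use a limited number of coefficients. Conclusions are in Section 5 and all proofs are in Section 6.

## 2. Minimax rates for the optimal bandwidth

Let $\nu=s+\alpha$, with $s$ an integer and $\alpha\in\,]0,1]$. We denote by $\mathcal L(\nu,L)$ the set of densities supported on $[0,1]$ that are $s$ times differentiable there, with $f^{(j)}(0)=f^{(j)}(1)$ for $0\le j\le s$ and
$$|f^{(s)}(x)-f^{(s)}(y)|\le L|x-y|^\alpha,\qquad x,y\in[0,1].$$
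The union over $L$ is the class $\mathcal L(\nu)$ of [11]. We write $\mathcal T_N$ for the trigonometric polynomial densities on $[0,1]$ of degree at most $N$.

A selector is any positive measurable function of the sample. We call $r_n$ the *minimax rate* over a class if some selector satisfies $\hat h/h_0-1=O_p(r_n)$ uniformly over the class and, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_f\ \mathrm P_f\big(|\hat h/h_0-1|>c\,r_n\big)>0 .$$

To define our selector, put $\theta_j=f^{(j)}(0)/j!$ and $\kappa_j=\int|u|^j(2K-K*K)(u)\,du$, and let
$$p_f(h)=\kappa_1\theta_0^2+\kappa_3\big(2\theta_0\theta_2-\tfrac12\theta_1^2\big)h^2+\mu_2^2\psi h^3+\tfrac16\kappa_5\theta_2^2h^4. \tag{1}$$
For a polynomial $p$, let $H(p)$ be the smallest positive solution of $nh^2p(h)=R$, with $H(p)=1$ if there is none. Keeping only the cubic term of (1) gives $h_1$.

Let $\hat z_k=n^{-1}\sum_{l}e^{-2\pi ikX_l}$. Fix an even $C^\infty$ function $\omega$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$, and set
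$$\tilde f_m(x)=\sum_{k\in\mathbb Z}\omega(k/m)\,\hat z_ke^{2\pi ikx},\qquad 
\hat\psi_J=\sum_{k=1}^J(2\pi k)^4\,\frac{2(n|\hat z_k|^2-1)}{n-1}.$$
The second statistic is the one used in [11]. Replacing $\theta_j$ by $\tilde f_m^{(j)}(0)/j!$ and $\psi$ by $\hat\psi_J$ in (1) gives a polynomial $\hat p$. We define $\hat h_{m,J}=H(\hat p)$.

**Theorem 1.** (i) *If $\nu>9/4$ and $L>2(2\pi)^\nu$, the minimax rate over $\mathcal L(\nu,L)$ is $n^{-\rho}$, where*
$$\rho=\begin{cases}\dfrac{4(\nu-2)}{4\nu+1},& 9/4<\nu\le 11/4,\\[2mm] \dfrac{7\nu-3}{20\nu+10},& 11/4\le\nu\le 23/6,\\[2mm] \dfrac{11}{40},& \nu\ge 23/6.\end{cases}$$
*It is attained by $\hat h_{m,J}$ with $J=\lceil n^{2/(4\min(\nu,3)+1)}\rceil$ and with $m=n^{1/5}$, $n^{13/(20\nu+10)}$ and $n^{3/20}$ in the three cases, respectively.*

(ii) *For every $N\ge1$, the minimax rate over $\mathcal T_N$ is $n^{-11/40}$. It is attained by the selector of the third case, which does not depend on $N$.*

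The condition on $L$ ensures that the ball contains, with room to spare, the densities
$$q_\theta(x)=1-(1-\theta)\cos 2\pi x,\qquad 0\le\theta<1 .$$
These belong to $\mathcal F_1$ and explain the exponent $11/40$. The jumps of $q_\theta$ add a term of order $\theta^2h$ to the MISE, which matches the usual term of order $h^4$ when $\theta\asymp n^{-3/10}$. The Fisher information for $\theta$ has order $\theta^{-1/2}$. At this scale, $\theta$ can therefore be estimated only with relative error $n^{-1/2}\theta^{-3/4}\asymp n^{-11/40}$.

## 3. Local rates in the reference model

The next result describes how the difficulty depends on the endpoint value. Put
$$\sigma_n(\theta)=n^{-1/2}(\theta+n^{-2/3})^{1/4},\qquad r_n(\theta)=\sigma_n(\theta)\,\frac{\theta+n^{-2/5}}{\theta^2+n^{-3/5}} .$$

**Theorem 2.** *Let $N\ge1$.*

(i) *There is a selector, depending only on $N$ and $K$, such that $(\hat h/h_0-1)/r_n(f(0))=O_p(1)$ uniformly over $\mathcal T_N$.*

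(ii) *Let $\vartheta_n\in[0,\frac12]$ be such that $n^{2/5}\vartheta_n$ tends to $0$ or to $\infty$. The minimax rate over $\{f\in\mathcal T_N:|f(0)-\vartheta_n|\le\sigma_n(\vartheta_n)\}$ is $r_n(\vartheta_n)$.*

For $\theta\asymp n^{-t}$ we have $r_n(\theta)\asymp n^{-e(t)}$, with $e(t)$ as follows.

| $t$ | $[0,\frac3{10}]$ | $[\frac3{10},\frac25]$ | $[\frac25,\frac23]$ | $[\frac23,\infty]$ |
|---|---|---|---|---|
| $e(t)$ | $\frac12-\frac{3t}4$ | $\frac{5t}4-\frac1{10}$ | $\frac3{10}+\frac t4$ | $\frac7{15}$ |

Lemma 2 below implies that $h_0/h_1\to1$ whenever $f(0)=o(n^{-3/10})$. Thus the root-$n$ rate fails even where the classical approximation is valid to first order. For example, the proof shows that no selector improves on $n^{-7/15}$ at both $q_0$ and $q_{n^{-2/3}}$.

## 4. Selectors based on a limited number of Fourier coefficients

Let $\mathcal S_M$ be the set of all selectors that are measurable functions of $(\hat z_1,\dots,\hat z_M)$. On a known interval, the selector of [11] with the number of terms chosen in $\{1,\dots,M\}$ by Hart's rule [8] belongs to $\mathcal S_M$. Its positive-part modification belongs to $\mathcal S_{2M}$.

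**Theorem 3.** *Let $N\ge1$ and let $M=M_n\ge2N$ be any sequence of integers. If selectors are restricted to $\mathcal S_M$, the minimax rate over $\mathcal T_N$ is*
$$\max\big(n^{-1/5}M^{-1/2},\ n^{-11/40}\big).$$
*It is attained by $\hat h_{m,N}$ with $m=\min(M,n^{3/20})$.*

No continuity is required of the selector. The lower bound therefore needs a total variation comparison of the laws of the empirical coefficients, in growing dimension. We obtain it by coupling and by integration by parts in the manner of Malliavin calculus. See Bally and Caramellino [1] for the use of this technique in the central limit theorem.

## 5. Conclusions

In the models of [11], the root-$n$ rate for $h_1$ cannot be upgraded to a uniform root-$n$ rate for $h_0$. The best exponent increases with smoothness until $\nu=23/6$ and then stays at $11/40$, even in the parametric reference model. A Fourier series based selector attains it, but needs a number of coefficients at least of order $n^{3/20}$.

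These are minimax statements about the estimator without boundary correction. They do not exclude faster rates at a fixed density, or when $f(0)=0$ is known in advance. For $\nu<23/6$ our selector depends on $\nu$. We have not studied its finite sample behaviour.

## 6. Proofs

The positive constants $c,C$ depend only on $K$, $\omega$ and the class considered. Order symbols are uniform over that class, and $n$ is large. We write
$$\theta=f(0),\quad \eta=n^{-1/5},\quad \lambda=\theta^2+\eta^3,\quad \bar\nu=\min(\nu,3),\quad \tau=\min(2\nu-4,\tfrac32).$$
Note that $\mathcal T_N\subset\mathcal L(4,L)$ for some $L=L(N)$.

We use the following facts about $f\in\mathcal L(\nu,L)$. Its periodic extension is nonnegative and has uniformly bounded derivatives up to order two. The quadratic $\theta+\theta_1x+Cx^2$ is thus nonnegative on $\mathbb R$, which gives
$$\theta_1^2\le C\theta,\qquad f(x)+|xf'(x)|\le C(\theta+x^2). \tag{2}$$
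With $c_k^2=2|\int_0^1f(x)e^{-2\pi ikx}dx|^2$, Lorentz's inequality ([4], pp. 304–308; [11], Lemma 2) yields
$$\sum_{k>J}k^4c_k^2\le CJ^{4-2\nu}. \tag{3}$$
Also $|1-\theta|\le\sqrt2\sum_kc_k\le C\sqrt\psi$, so that
$$\psi\ge c\quad\text{whenever }\theta\le\tfrac12. \tag{4}$$

If $U,U'$ are independent with density $K$, then $\kappa_j=2\mathrm E|U|^j-\mathrm E|U+U'|^j$. Hence $\kappa_1>0$, $\kappa_2=0$ and $\kappa_4=-6\mu_2^2$. Moreover $\kappa_3<0$, because $\frac12\{(x+y)^3+(x-y)^3\}>x^3+y^3$ for $x\ge y>0$.

### 6.1. The equation for the optimal bandwidth

Let $\gamma$ be the even function with $\gamma(z)=\int_0^{1-z}f(x)f(x+z)\,dx$ on $[0,1]$ and $\gamma(z)=0$ for $z>1$. With $A_n=(1-n^{-1})K*K-2K$,
$$\mathrm{MISE}(f;n,h)=\frac R{nh}+\int A_n(u)\gamma(hu)\,du+\gamma(0).$$
The function $\gamma$ is uniformly Lipschitz, and is $C^1$ outside $\{0,\pm1\}$. Hence $\mathrm{MISE}\le R/(nh)+Ch$ and
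$$\partial_h\mathrm{MISE}=-\frac R{nh^2}+D(h),\qquad D(h)=\int A_n(u)\,|u|\,\gamma'(h|u|)\,du .$$

For any real trigonometric polynomial $g$ of degree at most $N$, define $\gamma_g$ in the same way and put
$$p_g^+(h)=-\sum_{j=0}^5\kappa_{j+1}\,\gamma_g^{(j+1)}(0+)\,h^j/j! .$$
The coefficients of $p_g^+$ are quadratic forms in $g$.

**Lemma 1.** *Let $0<h\le1$.*

(i) *On $\mathcal L(\nu,L)$, $\ |D(h)-p_f(h)|\le C\{h^{3+\tau}+(\theta+h^2)h^{\bar\nu}+(\theta^2+h)/n\}$.*

(ii) *On $\mathcal T_N$, $\ |D(h)-p_f^+(h)|\le C\{h^6+(\theta^2+h)/n\}$. For every $g$ as above, the terms of degree at most three in $p_g^+$ and $p_g$ agree.*

*Proof.* Extend $f$ periodically. For $0<z<1$,
$$\gamma(z)=1+\sum_kc_k^2\cos2\pi kz-B_f(z),\qquad B_f(z)=z\int_0^1f(zt)f(z(t-1))\,dt .$$
The derivative of the series is $-z\int_0^1(f')^2+\psi z^3/6$, up to an error of at most
$$Cz^3\sum_kk^4c_k^2\min(1,k^2z^2)\le Cz^{3+\tau},$$
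by (3) and summation over dyadic blocks.

For $P(x)=\theta_0+\theta_1x+\theta_2x^2$, direct integration gives
$$B_P'(z)=\theta_0^2+(2\theta_0\theta_2-\tfrac12\theta_1^2)z^2+\tfrac16\theta_2^2z^4 .$$
Now $B_f'(z)$ is an integral of sums of products of two factors, each of the form $f(x)$ or $xf'(x)$ with $|x|\le z$. By (2), each factor is $O(\theta+z^2)$, and it changes by $O(z^{\bar\nu})$ when $f$ is replaced by $P$. Therefore
$$\gamma'(z)=-B_P'(z)-z\int_0^1(f')^2+\tfrac16\psi z^3+O\big(z^{3+\tau}+(\theta+z^2)z^{\bar\nu}\big).$$
This also holds for $z>1$, where $\gamma'=0$. Insert it in $D$, and use $|\gamma'(z)|\le\theta^2+Cz$ for the part of $A_n$ that carries the factor $1/n$. This proves (i).

On $\mathcal T_N$, the function $\gamma'$ differs from its Taylor polynomial of degree five at $0+$ by $O(z^6)$, for $z>0$. This gives the bound in (ii). The agreement of the low order terms follows from the same decomposition, since $B_g$ is odd and so $B_g'=B_P'+O(z^4)$. □

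**Lemma 2.** *Consider either of the following cases:*

- *$f\in\mathcal L(\nu,L)$, $\ p=p_f$ and $\varepsilon=\eta^\tau+(\theta+\eta^2)\eta^{\bar\nu}/\lambda$;*
- *$f\in\mathcal T_N$, $\ p=p_f^+$ and $\varepsilon=\eta^3$.*

*Put $h^\circ=H(p)$. Then $h^\circ\asymp(n\lambda)^{-1/2}\le\eta$, the MISE has a minimizer, and every minimizer satisfies*
$$|h_0/h^\circ-1|\le C\varepsilon. \tag{5}$$
*Moreover, if $\tilde p(h)-p(h)=\sum_{j=0}^5b_jh^j$ and $\Delta:=\lambda^{-1}\sum_j|b_j|\eta^j\le c$, then*
$$c\,\lambda^{-1}|\tilde p(h^\circ)-p(h^\circ)|\le|H(\tilde p)/h^\circ-1|\le C\Delta. \tag{6}$$

*Proof.* Let $h_*=(n\lambda)^{-1/2}\le\eta$. Considering separately $\theta^2\ge\eta^3$ and $\theta^2<\eta^3$, and using (4), we obtain
$$\theta^2+h_*^3\asymp\theta^2+\psi h_*^3\asymp\lambda. \tag{7}$$

We first locate the minimizers. By Lemma 1(i), (2), (4) and $2\theta h^{3/2}\le\theta^2+h^3$, there is a constant $h^\dagger>0$ such that
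$$D(h)\ge c(\theta^2+h^3)-C/n\qquad(0<h\le h^\dagger).$$
For a large constant $T$, (7) then gives $nh^2D(h)\ge cT^2-C>R$ on $[Th_*,h^\dagger]$. So the MISE is increasing on that interval.

For $h\ge h^\dagger$, Parseval's identity bounds the integrated squared bias below by a positive constant. Indeed, the characteristic function of $f$ has modulus at least $\cos\frac12$ on $[\frac12,1]$, while that of $K$ is bounded away from one on $[h^\dagger/2,\infty[$. The MISE tends to zero at $h=\eta$, and it tends to infinity as $h\to0$ for fixed $n$. Minimizers therefore exist, lie in $]0,Th_*]$, and solve $nh^2D(h)=R$.

Now put $\Phi(t)=t^2p(th_*)/\lambda$, so that $nh^2p(h)=\Phi(h/h_*)$. Since $\theta\eta^2/\lambda\le\eta^{1/2}$, we have
$$\Phi(t)=u_0t^2+u_3t^5+o(1)\quad\text{in }C^1[0,T],$$
where $u_0,u_3\ge0$ and $u_0+u_3\asymp1$ by (7). Enlarge $T$ so that $\Phi(T)\ge2R$. For a small constant $t_1>0$, we have $\Phi\le R/2$ on $[0,t_1]$ and $\Phi'\ge c$ on $[t_1,T]$. Thus $\Phi=R$ has a unique solution $t^\circ\asymp1$ in $[0,T]$, and
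$$|\Phi(t)-R|\asymp|t-t^\circ|\qquad(0\le t\le T). \tag{8}$$
Lemma 1 gives $|\Phi(h_0/h_*)-R|\le C\varepsilon$, which proves (5).

Finally, $\tilde\Phi(t)=t^2\tilde p(th_*)/\lambda$ is within $C\Delta$ of $\Phi$ in $C^1[0,T]$. For small $\Delta$, the equation $\tilde\Phi=R$ has a smallest positive solution $\tilde t\le T$, and $|\tilde t-t^\circ|\le C\Delta$ by (8). The left inequality in (6) follows from
$$|\tilde\Phi(t^\circ)-\Phi(t^\circ)|=|\tilde\Phi(t^\circ)-\tilde\Phi(\tilde t)|\le C|\tilde t-t^\circ|.\qquad\square$$

In the first case of Lemma 2, $\varepsilon\le n^{-\tau/5}+2n^{-(2\bar\nu-3)/10}$. For $\nu>9/4$ we have $\tau/5>\rho$. We also have $(2\bar\nu-3)/10\ge\rho$, with equality only at $\nu=11/4$. This last inequality reduces to $(4\nu-11)(2\nu-7)\ge0$ for $\nu\le11/4$, to $\nu(4\nu-11)\ge0$ for $11/4\le\nu\le3$, and follows from $3/10>11/40$ for $\nu\ge3$. When $\theta=0$, the second term of $\varepsilon$ is only $\eta^{\bar\nu-1}$. Consequently
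$$\varepsilon=O(n^{-\rho}),\qquad\text{and}\qquad \varepsilon=o(n^{-\rho})\ \text{ if }\nu>11/4\text{ or }\theta=0. \tag{9}$$

### 6.2. Upper bounds

Let $V$ be the inverse Fourier transform of $\omega$. It is a Schwartz function with integral one, and its moments of positive order vanish. By Poisson summation, $\tilde f_m(x)=n^{-1}\sum_lV_m(x-X_l)$, where $V_m$ is the periodization of $mV(m\,\cdot)$. For $j\le2$ and $|x|\le\frac12$,
$$|V_m^{(j)}(x)|\le Cm^{j+1}(1+m|x|)^{-2}.$$
Taylor's formula for the bias and (2) for the variance give
$$\mathrm E\big(\tilde f_m^{(j)}(0)-f^{(j)}(0)\big)^2\le Cm^{2j}\Big\{m^{-2\nu}+\frac{m\theta+m^{-1}}n\Big\}. \tag{10}$$
The term $m^{-2\nu}$ is absent if $f\in\mathcal T_N$ and $m\ge2N$.

Let $1\le m\le n^{1/5}$. Apart from the cubic term, each term of $p_f(\eta)$ is a quadratic form in the vector $(\theta_0,\theta_1\eta,\theta_2\eta^2)$, whose norm is $O(\sqrt\lambda)$. Since $\theta\le\sqrt\lambda$ and $\lambda\ge n^{-3/5}$, (10) shows that this vector is estimated with error $O_p(e_n\sqrt\lambda)$, where
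$$e_n=n^{3/10}m^{-\nu}+m^{1/2}n^{-7/20}+m^{-1/2}n^{-1/5}.$$
If $e_n\to0$ and $\hat\psi_J$ is uniformly consistent, Lemma 2 with $\tilde p=\hat p$ gives
$$\hat h_{m,J}/h_0-1=O_p\big(e_n+|\hat\psi_J-\psi|+\varepsilon\big). \tag{11}$$

*Theorem 1.* For the stated $m$, the third term of $e_n$ is at most the second. The first two terms have exponents $(2\nu-3)/10$ and $1/4$ in the first case, $\rho$ and $\rho$ in the second, and $3(\nu-2)/20$ and $11/40$ in the third. Hence $e_n=O(n^{-\rho})$.

The variance formula for U-statistics, the boundedness of $f$ and (3) give
$$\mathrm E(\hat\psi_J-\psi)^2\le C\Big(J^{8-4\bar\nu}+\frac1n\sum_{k\le J}k^8c_k^2+\frac{J^9}{n^2}\Big)\le Cn^{-8(\bar\nu-2)/(4\bar\nu+1)}\le Cn^{-2\rho},$$
where we used $\sum_{k\le J}k^8c_k^2\le CJ^{8-2\bar\nu}$. With (9) and (11), this proves the upper bound in (i). Taking $\nu=4$ gives the upper bound in (ii).

*Theorem 3.* Here the first term of $e_n$ is absent, and the second is at most the third. Also $\hat\psi_N-\psi=O_p(n^{-1/2})$ and $\varepsilon=O(n^{-3/10})$. So (11) gives the rate $m^{-1/2}n^{-1/5}$, and $\hat h_{m,N}\in\mathcal S_M$.

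*Theorem 2.* Put $b=\theta+n^{-2/3}$ and $\hat b=\max(\tilde f_{n^{1/3}}(0),0)+n^{-2/3}$. By (10), $\mathrm E(\hat b-b)^2\le Cn^{-2/3}b$. For $A\ge2$ it follows that
$$\mathrm P(b/A\le\hat b\le Ab)\ge1-C/A .$$
For the lower tail, note that $\hat b<b/A$ is impossible when $b\le An^{-2/3}$, and use Chebyshev's inequality otherwise.

Let $\hat m$ be the least power of two that is at least $\max(2N,\hat b^{-1/2})$, and let $\hat\theta=\tilde f_{\hat m}(0)$. On the event above, $\hat m$ lies in a deterministic set of $O(\log A)$ values. By (10), each of these gives a mean square error of at most $C_A\sqrt b/n$. Hence $\hat\theta-\theta=O_p(\sigma)$, where $\sigma=\sigma_n(\theta)$.

Add a constant to $\sum_{|k|\le N}\hat z_ke^{2\pi ikx}$ to obtain a polynomial $g$ with $g(0)=\hat\theta$, and take $\hat h=H(p_g^+)$. The coefficients of $g-f$ are $O_p(n^{-1/2})$. By (2) and Lemma 1(ii), the coefficients of $p_g^+-p_f^+$ satisfy
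$$b_0=O_p(\sigma(\theta+\sigma)),\quad b_1=0,\quad b_2=O_p\big(\sigma+(\theta/n)^{1/2}+n^{-1}\big)=O_p(\sigma),$$
and $b_j=O_p(n^{-1/2})$ for $j\ge3$. Since $n^{-1/2}\eta\le\sigma=o(\eta^2)$, we obtain $\Delta=O_p(r_n(\theta))$.

Uniformly in $\theta$, we have $r_n(\theta)\to0$ and $r_n(\theta)\ge cn^{-1/2}$. The second case of Lemma 2 now proves (i). It also proves the upper bound in (ii). Indeed, $\sigma_n(\vartheta_n)\le\vartheta_n+n^{-2/3}$ and $\sigma_n(\vartheta_n)=o(\eta^2)$, so $r_n(f(0))\le Cr_n(\vartheta_n)$ on the class considered there. □

### 6.3. Lower bounds in Theorems 1 and 2

We use Le Cam's testing argument. Suppose that $|h_0(g)/h_0(f)-1|\ge3r$, with $r<1/3$, for every $g$ in a finite family. No bandwidth has relative error at most $r$ for both $f$ and such a $g$. Suppose also that the total variation distance between the law of the data under $f$ and a mixture of its laws under the $g$'s is at most $d<1$. Then every selector has error exceeding $r$ with probability at least $(1-d)/2$ under one of these densities. For two samples of size $n$ we may take
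$$d=\tfrac12\big(e^{n\chi^2}-1\big)^{1/2}, \tag{12}$$
where $\chi^2$ is the chi-square divergence of the two densities, in either order.

*Two densities of degree one.* Let $\theta\le\frac12$ and $n^{-2/3}\le\delta=O(n^{-1/2})$. The density $q_\theta$ has $\theta_1=0$ and $\theta_2=2\pi^2(1-\theta)$, so for $h\le1$
$$p^+_{q_{\theta+\delta}}(h)-p^+_{q_\theta}(h)=\delta\big\{2\kappa_1\theta+4\pi^2\kappa_3h^2+O(\delta+\theta h^2+h^3)\big\}.$$
The corresponding $\Delta$ is $O(\delta(\theta+\eta^2)/\lambda)=o(1)$. Take $h=h^\circ$. If $\theta/\eta^2\to\infty$, the first term in braces dominates. If $\theta/\eta^2\to0$, then $h^\circ\asymp\eta$ and the second dominates. In both cases, (5) and (6) give
$$\Big|\frac{h_0(q_{\theta+\delta})}{h_0(q_\theta)}-1\Big|\ge c\,\delta\,\frac{\theta+\eta^2}{\theta^2+\eta^3}-C\eta^3. \tag{13}$$

For $0<t\le1$,
$$\int_0^1\frac{dx}{q_t(x)}=\{t(2-t)\}^{-1/2}\le t^{-1/2}. \tag{14}$$
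Thus $\chi^2\le\delta^2(\theta+\delta)^{-1/2}$. For $\delta=\sigma_n(\theta)$ we get $n\chi^2\le1$, so that $d<0.66$. Since $\eta^3=o(r_n(\theta))$, this proves Theorem 2(ii). Taking $\theta=n^{-3/10}$ proves Theorem 1(ii), and Theorem 1(i) for $\nu\ge23/6$.

For the remaining cases, fix a $C^\infty$ function $w$ supported in $]-1,1[$, with integral zero and equal to one near zero. Every $q_\theta$ lies in $\mathcal L(\nu,2(2\pi)^\nu)$. The perturbed densities below therefore lie in $\mathcal L(\nu,L)$ if the constant $c_0>0$ is small.

*The case $11/4<\nu<23/6$.* Let $\theta=n^{-3/10}$, $m=n^{13/(20\nu+10)}$ and $f=q_\theta$. Obtain $g$ by adding to $f$ the periodization of $c_0m^{-\nu}w(m\,\cdot)$. It is positive because $m^{-\nu}=\theta n^{-\rho}$. Moreover,
$$n\chi^2\le Cc_0^2\,nm^{-2\nu-1}/\theta=Cc_0^2 .$$

The perturbation increases $\theta_0$ by $c_0m^{-\nu}$ and leaves $\theta_1$ and $\theta_2$ unchanged. It changes $\psi$ by
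$$2\int_0^1f^{(4)}(g-f)+\int_0^1\{(g-f)''\}^2=O(m^{-\nu}+m^{3-2\nu}).$$
Since $\eta^3=\theta^2$, $\eta^2=o(\theta)$ and $\theta m^{3-\nu}\to0$, we have $\Delta=O(n^{-\rho})$ and
$$\lambda^{-1}\{p_g(h^\circ)-p_f(h^\circ)\}=\kappa_1c_0\,n^{-\rho}(1+o(1)).$$
The lower bound follows from Lemma 2, (9) and (12).

*The case $9/4<\nu\le11/4$.* We follow [2]. Let $m=\lceil n^{2/(4\nu+1)}\rceil$ and $w_j(x)=w(4mx-m-2j+1)$ for $1\le j\le m$. These functions have disjoint supports in $[\frac14,\frac34]$, where $q_0\ge1$. For $\xi\in\{\pm1\}^m$, put
$$g_\xi=q_0+c_0m^{-\nu}\sum_j\xi_jw_j .$$
Only the cubic term of (1) changes. Uniformly in $\xi$, the change in $\psi$ is $c'm^{4-2\nu}+O(m^{-\nu})\asymp n^{-\rho}$, with $c'>0$. Lemma 2 and (9) give $|h_0(g_\xi)/h_0(q_0)-1|\ge cn^{-\rho}$.

Let $v_j=c_0^2m^{-2\nu}\int w_j^2/q_0\le Cc_0^2m^{-2\nu-1}$. Under $q_0$, the likelihood ratio of the uniform mixture over $\xi$ has second moment
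$$\mathrm E_{\xi,\xi'}\Big(1+\sum_j\xi_j\xi_j'v_j\Big)^n\le\prod_j\cosh(nv_j)\le e^{Cc_0^4}.$$
So $d\le\frac12$ for small $c_0$, which completes the proof of Theorem 1. □

### 6.4. Lower bound in Theorem 3

Let $\varphi(x)=\sqrt2(\cos2\pi kx,\sin2\pi kx)_{1\le k\le M}\in\mathbb R^{2M}$. A selector in $\mathcal S_M$ is a function of $\sum_i\varphi(X_i)$. The next lemma shows that the law of such a sum changes little under small translations.

**Lemma 3.** *Let $Y_1,\dots,Y_\ell$ be independent with density $q=q_\theta$, where $0<\theta\le\frac12$, and let $S=\sum_i\varphi(Y_i)$. If $M^6\le\ell$, then for every $v\in\mathbb R^{2M}$ the total variation distance between the laws of $S$ and $S+v$ is at most*
$$C\big\{|v|(M/\ell)^{1/2}\theta^{-1/4}+M^4/\ell\big\},$$
*where $C$ is an absolute constant.*

*Proof.* We work on the circle, represented by $[-\frac12,\frac12]$. There $q\ge cx^2$, $|q'|\le C\sqrt q$, and $|\varphi^{(j)}|\le CM^{j+1/2}$ for $j\le2$. The smooth periodic function $W(x)=-q(x)^{-1}\int_0^x\varphi$ satisfies
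$$(qW)'=-\varphi,\qquad |W|\le C\sqrt{M/q},\qquad |W'|\le C\sqrt M/q .$$

Put $G=\ell^{-1}\sum_i\varphi'(Y_i)W(Y_i)^{\top}$. Integration by parts gives $\mathrm EG=\int\varphi\varphi^\top=I$. In the Frobenius norm,
$$\mathrm E\|G-I\|^2\le\ell^{-1}\int q|\varphi'|^2|W|^2\le CM^4/\ell .$$

Let $\zeta=\zeta_0(\|G-I\|^2)$, where $\zeta_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,\frac18]$ and to zero on $[\frac14,\infty[$. Then $\mathrm P(\zeta\ne1)\le CM^4/\ell$. Define $u=\zeta G^{-1}v$, with $u=0$ where $\zeta=0$. On the support of $\zeta$, the operator norm of $G^{-1}$ is at most two. Hence, writing $\partial_i$ for differentiation in $Y_i$,
$$|u|\le2|v|,\qquad |\partial_iu|\le C|v|\,\ell^{-1}\big(|\varphi''||W|+|\varphi'||W'|\big)(Y_i).$$

Let $F$ be a smooth function on $\mathbb R^{2M}$ with values in $[0,1]$. Since $Gu=\zeta v$,
$$\zeta\,v^\top\nabla F(S)=\ell^{-1}\sum_i\partial_i\{F(S)\}\,W(Y_i)^\top u .$$
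Integrating by parts in each $Y_i$, we get
$$\mathrm E\{\zeta\,v^\top\nabla F(S)\}=\mathrm E\Big[F(S)\,\ell^{-1}\sum_i\Big\{\frac{\varphi(Y_i)^\top u}{q(Y_i)}-W(Y_i)^\top\partial_iu\Big\}\Big].$$
The vectors $\varphi(Y_i)/q(Y_i)$ are independent and centred. By (14), their second moment is at most $2M\theta^{-1/2}$. The first terms therefore contribute at most $C|v|(M/\ell)^{1/2}\theta^{-1/4}$. The second terms contribute at most
$$C|v|\,\ell^{-1}\Big(M^{7/2}+M^{5/2}\int q^{-1/2}\Big)\le C|v|\,\ell^{-1}M^{7/2}\theta^{-1/4},$$
which is of no larger order because $M^6\le\ell$.

Apply this bound to $F(\cdot+tv)$, integrate over $t\in[0,1]$, and add $\mathrm P(\zeta\neq1)$. This bounds $|\mathrm EF(S+v)-\mathrm EF(S)|$ as claimed, and the supremum over $F$ is the total variation distance. □

By Theorem 1(ii), we may assume $M\le n^{3/20}$. Put
$$\theta=n^{-3/10},\qquad \delta=c_0(nM)^{-1/2},\qquad f=q_\theta,\qquad g=q_{\theta+\delta}.$$
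By (13), the relative separation of $h_0(f)$ and $h_0(g)$ is at least of order $n^{-1/5}M^{-1/2}$. It remains to compare the two laws of $\sum_i\varphi(X_i)$.

We introduce the auxiliary density
$$\tilde g(x)=g(x)-\delta\cos2\pi(M+1)x,$$
which is positive and gives $\varphi$ the same mean as $g$ does. On $[-\frac12,\frac12]$,
$$|\tilde g-f|=\delta\,|\cos2\pi x-\cos2\pi(M+1)x|\le C\delta\min(1,M^2x^2).$$
Since $f\ge cx^2$, it follows that
$$n\int(\tilde g-f)^2/f\le Cn\delta^2M=Cc_0^2. \tag{15}$$

Let $[f_1,f_2]$ denote the law of $\sum_i\varphi(X_i)$ when the first $\lfloor n/2\rfloor$ observations have density $f_1$ and the others have density $f_2$. Consider the chain
$$[f,f],\quad[f,\tilde g],\quad[f,g],\quad[\tilde g,g],\quad[g,g].$$
The first and third steps replace $f$ by $\tilde g$ in one half of the sample. By (12) and (15), each costs at most $Cc_0$ in total variation.

The second and fourth steps replace $\tilde g$ by $g$ in one half. Couple the observations of that half in independent pairs, each pair differing with probability at most $\delta$. The difference $v$ of the two sums is a sum of independent centred vectors, so $\mathrm E|v|^2\le8nM\delta$. Condition on these pairs and apply Lemma 3 to the other half, whose density is $f$ or $g$. The lemma applies because $M^6\le n^{9/10}$. Each of these two steps costs at most
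$$C\big(M\delta^{1/2}\theta^{-1/4}+M^4/n\big)\le Cn^{-1/16}.$$

For small $c_0$ and large $n$, the distance between $[f,f]$ and $[g,g]$ is thus at most $\frac12$. The testing argument of Section 6.3, applied to $\sum_i\varphi(X_i)$, completes the proof. □
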